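# A SHORT PROOF OF THE MEAN SQUARED ERROR EXPANSION FOR THE KERNEL ESTIMATOR OF EXCESS DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimokihara and Maesono (2018) expanded the bias, variance and mean squared error of a kernel estimator of the excess distribution function $H_u(x)=P(X-u\le x\mid X>u)$. We give a short, self-contained proof of their formulas. The points $u$ and $x>0$ are fixed, the kernel is symmetric with support in $[-1,1]$, and the density is three times differentiable at $u$ and $x+u$. Centering the estimator at the ratio of the expectations reduces the probabilistic calculation to the mean and variance of one Bernoulli variable. For nonnegative kernels we treat the original estimator, with a value assigned to $0/0$. For signed kernels we truncate the ratio, and we show that its expectation may otherwise fail to exist.

## 1. Introduction

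Consider a random sample $X_1,\dots,X_n$ from a distribution function $F$ with density $f$. Fix $x>0$ and a threshold $u$ with $F(u)<1$, and put
$$S=1-F(u),\qquad \Delta=F(x+u)-F(u).$$
The excess distribution function is then $H_u(x)=\Delta/S$.

Let $k$ be an integrable symmetric function which vanishes outside $[-1,1]$ and has integral one. It may take negative values. For a bandwidth $h=h_n>0$, define
$$K(t)=\int_{-\infty}^t k(y)\,dy,\qquad \widehat F(t)=\frac1n\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),$$
and form the ratio
$$Q=\frac{\widehat F(x+u)-\widehat F(u)}{1-\widehat F(u)}. \tag{1}$$

The denominator can vanish, so a convention is needed before moments make sense. We set $\widehat H_u(x)=Q$ if $Q$ is defined and $|Q|\le2$, and $\widehat H_u(x)=0$ otherwise. For a nonnegative kernel, such as the Epanechnikov kernel, the numerator lies between zero and the denominator, so this convention only assigns a value to $0/0$. Section 2 explains why a truncation is needed for general signed kernels.

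For $j=2,4$, write
$$\alpha_j(t)=\frac{f^{(j-1)}(t)}{j!}\int y^jk(y)\,dy,\qquad \alpha_j=\alpha_j(u),\qquad \beta_j=\alpha_j(x+u)-\alpha_j(u).$$
The following expansions are those of Theorem 1.1 in Shimokihara and Maesono (2018).

**Theorem 1.1.** *In the above setting, suppose that $f$ is three times differentiable at $u$ and at $x+u$, and that $h\to0$ as $n\to\infty$. Then*
$$
\begin{aligned}
Bias\big[\widehat H_u(x)\big]&=c_2h^2+c_4h^4+o(n^{-1})+o(h^4),\\
Var\big[\widehat H_u(x)\big]&=\frac{\sigma^2}{n}+o(n^{-1}),\\
MSE\big[\widehat H_u(x)\big]&=\frac{\sigma^2}{n}+c_2^2h^4+o(n^{-1})+o(h^4),
\end{aligned}
$$
*where*
$$
c_2=\frac{\beta_2}{S}+\frac{\Delta\alpha_2}{S^2},\qquad
c_4=\frac{\beta_4}{S}+\frac{\alpha_2\beta_2+\alpha_4\Delta}{S^2}+\frac{\alpha_2^2\Delta}{S^3},\qquad
\sigma^2=\frac{\Delta\{1-F(x+u)\}}{S^3}.
$$

PROOF. The proof is given in Section 3.

The original proof, which is the only earlier one we know of, expands the denominator about $1-F(u)$. It evaluates nine raw moments of $(\widehat F(u),\widehat F(x+u))$, each to orders $h^4$ and $n^{-1}$, and combines them, whereupon most terms cancel. We center $Q$ at the ratio of the exact expectations of its numerator and denominator. The coefficients $c_2$ and $c_4$ then come from a single deterministic division. The random part needs no expansion in $h$, because the pointwise limit of its summands suffices. No relation between $n$ and $h$ is used, and the remainder $o(h^4)$ in the original variance formula disappears.

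The ingredients are classical. Centering a ratio through residuals is standard in survey sampling; see Cochran (1977, Chapter 6), and David and Sukhatme (1974) for error bounds. Lemma 3.1 is an instance of the delta method for moments (Cramér (1946, Section 27.7), Oehlert (1992)), and we claim no novelty for that principle. Related expansions for self-normalized importance sampling appear in Deligiannidis et al. (2024, Theorem 2.1) and Branchini and Elvira (2024, Proposition S2.4). Those two results use inverse moments of the weights, whereas our weights depend on $n$ and may be zero or negative. We prove the lemma from one pointwise inequality, without inverse moments or tail probability estimates. None of the cited results is used in our proofs.

## 2. Discussion of the assumptions

Symmetry of $k$ is assumed in Lemma 3.1 of Shimokihara and Maesono (2018) and is used in their expansion of $E[\widehat F(u)]$. Their smoothness condition asks for four bounded derivatives of $f$ near $u$. It has to be read as applying at $x+u$ too, since $\beta_4$ contains $f'''(x+u)$. We require only the derivatives which occur in the formulas.

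Their paper does not specify the sign of $k$ or treat a vanishing denominator. Part (1) below shows that, for small $h$, our truncation has no effect when $0\le K\le1$. Part (2) shows that for every other bounded symmetric kernel the theorem would be false without a modification of $Q$, even for normal data. The phenomenon is familiar for ratios whose denominator has positive density near zero; see Freedman (2008).

**Proposition 2.1.** *Let $k$ be as in Section 1, and let $0<h\le x/2$.*

(1) *If $0\le K\le1$, then $0\le Q\le1$ whenever $Q$ is defined.*

(2) *Suppose that $k$ is bounded, that $K$ takes a value outside $[0,1]$, and that $f$ is continuous and positive on $\mathbf R$. Then, for all sufficiently large $n$, the integral of $|Q|$ over the event $\{\widehat F(u)\ne1\}$ is infinite.*

PROOF. The proof is given at the end of Section 3.

For example, part (2) applies to the fourth order kernel $k(y)=\frac38(3-5y^2)I(|y|\le1)$, for which $K(4/5)=1.08$. Here $I(\cdot)$ denotes the indicator function. The proposition is not needed for the proof of Theorem 1.1.

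## 3. Appendix

**Lemma 3.1.** *For each $n$, let $(\xi_i,\eta_i)$, $i=1,\dots,n$, be independent and identically distributed pairs with mean zero, whose distribution may depend on $n$. Put*
$$U=\frac1n\sum_{i=1}^n\xi_i,\qquad V=\frac1n\sum_{i=1}^n\eta_i,\qquad W=|U|+|V|.$$
*Let $T$ be a random variable equal to $U/(1+V)$ on $\{W\le1/2\}$. If $|\xi_i|$, $|\eta_i|$ and $|T|$ are bounded by a constant $C$ independent of $n$, then*
$$E[T]=-\frac{E[\xi_1\eta_1]}{n}+O(n^{-3/2}),\qquad Var[T]=\frac{E[\xi_1^2]}{n}+O(n^{-3/2}).$$

PROOF. If $W\le1/2$, then
$$|T-U+UV|=\frac{|U|V^2}{1+V}\le2W^3.$$
If $W>1/2$, the left side is at most $2C+C^2\le8(2C+C^2)W^3$. Hence on the whole sample space, with implied constants depending only on $C$,
$$T=U-UV+O(W^3),\qquad T^2=U^2+O(W^3). \tag{2}$$
The second relation follows by squaring the first, since $W\le2C$.

By independence,
$$E[U^4]=\frac{nE[\xi_1^4]+3n(n-1)(E[\xi_1^2])^2}{n^4}\le\frac{3C^4}{n^2},$$
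and likewise for $V$. Thus $E[W^3]\le(E[W^4])^{3/4}=O(n^{-3/2})$. Now take expectations in (2), using $E[U]=0$, $E[UV]=E[\xi_1\eta_1]/n$ and $E[U^2]=E[\xi_1^2]/n$. Since $(E[T])^2=O(n^{-2})$, both assertions follow. ∎

**Proof of Theorem 1.1.**
The numerator and denominator of (1) are the sample means of the uniformly bounded variables
$$D_i=K\Big(\frac{x+u-X_i}{h}\Big)-K\Big(\frac{u-X_i}{h}\Big),\qquad B_i=1-K\Big(\frac{u-X_i}{h}\Big).$$
Put $d=E[D_1]$, $b=E[B_1]$ and $H=H_u(x)$.

*The ratio of the expectations.* For $t=u$ and $t=x+u$, Fubini's theorem, Taylor's formula with Peano remainder and the symmetry of $k$ give
$$E[\widehat F(t)]=\int_{-1}^1k(y)F(t-hy)\,dy=F(t)+\alpha_2(t)h^2+\alpha_4(t)h^4+o(h^4).$$
In particular $b\to S>0$, and
$$d=\Delta+\beta_2h^2+\beta_4h^4+o(h^4),\qquad
\frac1b=\frac1S+\frac{\alpha_2}{S^2}h^2+\Big(\frac{\alpha_4}{S^2}+\frac{\alpha_2^2}{S^3}\Big)h^4+o(h^4).$$
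Their product is
$$\theta:=\frac db=H+c_2h^2+c_4h^4+o(h^4). \tag{3}$$

*The fluctuation about $\theta$.* Take $n$ so large that $b\ge S/2$ and $|\theta|\le3/2$, and define
$$\xi_i=\frac{D_i-\theta B_i}{b},\qquad \eta_i=\frac{B_i}{b}-1,\qquad T=\widehat H_u(x)-\theta.$$
These variables are uniformly bounded, and $\xi_i,\eta_i$ have mean zero. If $W\le1/2$, the denominator $b(1+V)$ of $Q$ is positive, and $Q-\theta=U/(1+V)$ lies in $[-1/2,1/2]$. Then $|Q|\le2$, so $T=U/(1+V)$. Therefore Lemma 3.1 applies.

As $h\to0$, we have almost surely
$$B_1\to I(X_1>u),\qquad \xi_1\to\zeta:=\frac{I(X_1>u)}{S}\{I(X_1\le x+u)-H\}.$$
The event $\{X_1>u\}$ has probability $S$. Conditionally on it, $I(X_1\le x+u)$ is a Bernoulli variable with mean $H$. Bounded convergence thus yields
$$E[\xi_1\eta_1]=\frac{E[\xi_1B_1]}{b}\to\frac{E[\zeta]}{S}=0,\qquad
E[\xi_1^2]\to E[\zeta^2]=\frac{H(1-H)}{S}=\sigma^2.$$
By Lemma 3.1,
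$$E[\widehat H_u(x)]=\theta+o(n^{-1}),\qquad Var[\widehat H_u(x)]=\frac{\sigma^2}{n}+o(n^{-1}).$$
Together with (3), these are the bias and variance formulas. The squared bias is $c_2^2h^4+o(h^4)+o(n^{-1})$, and adding the variance gives the mean squared error. ∎

**Proof of Proposition 2.1.**
Since $h\le x/2$, we have $D_i=B_i$ when $X_i<u+h$. When $X_i\ge u+h$, we have $B_i=1$ and $D_i=K((x+u-X_i)/h)$.

(1) If $0\le K\le1$, then $0\le D_i\le B_i$ in both cases. Summing over $i$ proves the assertion.

(2) Since $K(-t)=1-K(t)$, there is $t_0\in(-1,1)$ with $K(t_0)>1$. Let $n$ satisfy $(n-1)\{K(t_0)-1\}>1$. Put $Y_i=(u-X_i)/h$, and consider the event that $X_1>x+u+h$ and $Y=(Y_2,\dots,Y_n)$ lies in the cube $J=(-1,1)^{n-1}$. On this event, whenever $Q$ is defined,
$$Q=1-\frac1{g(Y)},\qquad g(y)=1+\sum_{i=2}^n\{1-K(y_i)\}.$$
The vector $Y$ is independent of $X_1$, its density is bounded away from zero on $J$, and $P(X_1>x+u+h)>0$. It therefore suffices to show that $\int_J\varphi=\infty$, where $\varphi=1/|g|$ on $\{g\ne0\}$ and $\varphi=0$ elsewhere.

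The function $g$ is Lipschitz, positive at the origin and negative at $v=(t_0,\dots,t_0)$. Choose a ball $A$ about the origin so small that $A$ and $A+v$ lie in $J$, with $g>0$ on $A$ and $g<0$ on $A+v$. For each $z\in A$, the function $s\mapsto g(z+sv)$ has a first zero $s_0\in(0,1)$. For $0\le s<s_0$ we have $0<g(z+sv)\le L(s_0-s)$ with a constant $L$, so $\int_0^1\varphi(z+sv)\,ds=\infty$. By convexity of $J$ and Tonelli's theorem,
$$\int_J\varphi(y)\,dy\ \ge\ \int_0^1\!\int_A\varphi(z+sv)\,dz\,ds=\infty.\qquad ∎$$
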